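# The Price of Forbidden Boxes in Rectilinear N-Median Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the location of $N$ interacting facilities under the $l_1$-norm in $\mathbb{R}^d$, $d\ge 2$, when pairwise disjoint axis-parallel boxes are forbidden.

If no existing facility lies inside a box, the boxes raise the optimal cost by a factor of at most $2-1/d$. This holds for every $N$, all non-negative weights and any number and proportions of boxes. The factor is attained, and it equals $3/2$ in the plane.

For existing facilities in arbitrary position we give an approximation algorithm with the same ratio. It is deterministic and polynomial for fixed $d$. If $d$ is part of the input, it is randomized, and the ratio and the polynomial running time hold in expectation.

**Keywords:** Multi-facility Location, Forbidden Regions, Approximation Algorithms, Random Retractions

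## 1 Introduction

Median problems with forbidden regions are well understood when the new facilities do not interact, see [Batta et al., 1989] and [Hamacher and Nickel, 1992]. Two interacting facilities outside a rectangle are treated by [Nickel, 1993], who searches the boundary of the rectangle. That paper closes by pointing to the problem with $N$ new facilities and to restricted problems with several criteria.

Without restrictions, the rectilinear problem with $N$ new facilities reduces to minimum cuts [Picard and Ratliff, 1978]. With polyhedral forbidden regions it is APX-hard, as shown by [Maier and Hamacher, 2019], who also derive approximation algorithms from a dominating set. Finite dominating sets are available when the interactions form a tree [Maier et al., 2018].

We ask how much the restriction can cost when the interactions are arbitrary, and we answer this exactly for disjoint boxes.

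Throughout, $d\ge2$ and $\|\cdot\|$ is the $l_1$-norm. A *box* is a product of $d$ bounded open intervals. We are given existing facilities $Ex_1,\dots,Ex_M\in\mathbb{R}^d$, non-negative weights $w_{mn}$ and $v_{nk}$, and a finite family $\mathcal R$ of pairwise disjoint boxes. The feasible region $F$ is the complement of their union. It contains the boundary of every box. Travel through boxes is allowed. The restricted $N$-Median problem (RNM) is

$$
\min_{New=(X_1,\dots,X_N)\in F^N} f(New):=\sum_{m,n}w_{mn}\|Ex_m-X_n\|+\sum_{n<k}v_{nk}\|X_n-X_k\| .
$$

We write $f^*_{\mathcal R}$ for its optimal value and $f^*$ for the unrestricted optimal value. In algorithmic statements all data are rational. Our main results are the following.

- If all existing facilities lie in $F$, then $f^*_{\mathcal R}\le(2-1/d)f^*$, and equality occurs in every dimension (Theorem 3.2).
- Wherever the existing facilities lie, (RNM) can be approximated within $2-1/d$, deterministically for fixed $d$ and in expectation otherwise (Theorem 4.3).

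The closest earlier result is the case $N=1$ of the first statement. [Fekete and Meijer, 2000] prove for $d=2,3$, and [Giarlotta and Ursino, 2012] for all $d$, that the best existing facility is a $(2-1/d)$-approximate median. Their bound holds for every feasible region containing the existing facilities. In that generality it fails already for $N=2$ (Example 3.2).

With existing facilities in $F$, (RNM) is a 0-extension problem in the sense of [Karzanov, 1998]. For general metrics on $k$ points the best known ratio is $O(\log k/\log\log k)$ [Călinescu et al., 2005], [Fakcharoenphol et al., 2003]. This is nearly optimal under the Unique Games Conjecture [Chen and Zhu, 2026]. In $d$-dimensional normed spaces, random partitions give the factor $O(d)$ for arbitrary $F$ [Archer et al., 2004], [Lee and Naor, 2005]. To our knowledge, neither the exact planar constant nor a bound independent of $d$ was known for boxes.

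Our method moves each infeasible point along the coordinate with the smallest random score. Letting independent random variables compete is familiar from the exponential clocks of [Buchbinder et al., 2013]. The new ingredients are the distribution of the scores, their coupling with the direction of the move, and a comparison argument that reduces the analysis to one dimension.

Section 2 constructs the scores. Section 3 determines the price of the boxes, and Section 4 gives the algorithm for (RNM). Section 5 draws a consequence for several criteria, and Section 6 lists what remains open.

## 2 Basic Concepts

We fix

$$
r:=d-1,\qquad C:=2d-1,\qquad c:=C/d=2-1/d .
$$

Seen from one coordinate, the other $r$ coordinates act as a single competitor. The worst competitor will turn out to consist of $r$ coordinates at the midpoints of intervals of a common length $2z$. Its score has a Pareto distribution, and we write

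$$
P_z\,g:=\int_z^\infty g(s)\,r z^r s^{-r-1}\,ds
$$

for the corresponding average. We first design scores that perform well against this competitor.

### 2.1 The distribution of the scores

We work on the interval $(0,2)$. The *depth* of $t$ is $x(t):=\min\{t,2-t\}$. For a depth $x\in(0,1]$ put

$$
\omega=\omega(x):=\max\Big\{0,\ \frac{C-r/x}{d}\Big\}.
$$

This function is non-decreasing, $\omega(1)=1$, and

$$
Cx=r+d\omega x\quad\text{whenever }\omega>0. \tag{2.1}
$$

For $s>0$ define

$$
G(x,s):=\begin{cases}\dfrac{x\,(C-\omega^d s^r)}{d\,(x+s)}&\text{if }\omega s\le1,\\[2mm] \dfrac{r}{d\,s}&\text{if }\omega s\ge1,\end{cases}
\qquad
T(x,s):=\begin{cases}\dfrac{cx+sG(x,s)/r}{x+s}&\text{if }\omega s\le1,\\[2mm] \dfrac1s&\text{if }\omega s\ge1.\end{cases}
$$

By (2.1), at $s=1/\omega$ both expressions for $G$ equal $r\omega/d$, and both expressions for $T$ equal $\omega$. Differentiation gives $T=G-\frac sr\,\partial_sG$ on each piece. Hence $G$ is continuously differentiable in $s$, and $\partial_s(-Gs^{-r})=rs^{-r-1}T$. Therefore

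$$
P_z\,T(x,\cdot)=G(x,z). \tag{2.2}
$$

The probability that the score at depth $x$ exceeds $s$ will be

$$
S(x,s):=\begin{cases}1&\text{if }s<x,\\ \min\{1,T(x,s)\}&\text{if }s\ge x.\end{cases}
$$

**Lemma 2.1.**

a) *The function $s\mapsto sS(x,s)$ is concave, non-decreasing and at most $1$. It equals $1$ if $\omega s\ge1$. There is $s_1\in[x,1]$ such that $S=1$ for $s\le s_1$, while for $s>s_1$ we have $S=T<1$, decreasing strictly to $0$.*

b) *The function $x\mapsto S(x,s)$ is continuous, piecewise smooth and non-decreasing, with $S(0+,s)=0$ and $S(1,s)=\min\{1,1/s\}$.*

**Proof.** For $\omega s\le1$ and $u:=s/x$ we have

$$
d\cdot T=\frac{C}{1+u}+\frac{u\,(C-\omega^ds^r)}{r(1+u)^2}. \tag{2.3}
$$

Here $C-\omega^ds^r\ge C-1=2r$. So $T$ is positive, and $d\cdot T(x,x)\ge C/2+1/2=d$. Thus $T(x,x)\ge1$ and $S$ is continuous.

ad a) Multiplying (2.3) by $u$ gives

$$
\frac dx\,sT=C\,\frac{u}{1+u}+\frac Cr\,\frac{u^2}{(1+u)^2}-\frac{\omega^dx^r}{r}\;u^{r-1}\,\frac{u^3}{(1+u)^2}.
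$$

The first term is concave. So is the second for $u\ge1$, because $u^2/(1+u)^2$ has second derivative $(2-4u)/(1+u)^4$. The function $u^3/(1+u)^2$ is positive and increasing, with second derivative $6u/(1+u)^4$. Its product with $u^{r-1}$ is therefore convex. Hence $sT$ is concave for $x\le s\le1/\omega$.

Let $\omega>0$. The function $sG$ is continuously differentiable and constant for $s\ge1/\omega$, so its derivative vanishes at $1/\omega$. Consequently $sT=\frac{s}{x+s}(cx+sG/r)$ has a positive left derivative there. To the right of $1/\omega$ we have $sT=1$. If instead $\omega=0$, then $sT\to Cx/r\le1$ as $s\to\infty$.

In both cases $sT$ is concave and positive on $[x,\infty)$, hence non-decreasing, and it is at most $1$. The set of $s\ge x$ with $sT\ge s$ is thus an interval $[x,s_1]$ with $s_1\le1$. The function $sS$ equals $s$ up to $s_1$ and $sT<s$ afterwards, so it is concave. Since it starts at $0$ and is not linear on any $[0,s]$ with $s>s_1$, the quotient $S$ decreases strictly beyond $s_1$.

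ad b) Fix $s$. Where $\omega s\ge1$, $T$ does not depend on $x$. Elsewhere we regard $x=s/u$ as a function of $u$. Then $\partial_u(\omega^ds^r)=-r\omega^rs^{r-1}$, and (2.3) yields

$$
d\cdot\partial_uT=\frac1{(1+u)^2}\Big(-C+\frac{(1-u)(C-\omega^ds^r)}{r(1+u)}+\frac{(\omega s)^r}{x}\Big). \tag{2.4}
$$

The last term in the bracket is at most $C$, because $\omega>0$ forces $x>r/C$. The middle term is non-positive for $u\ge1$. So $T$ is non-decreasing in $x$ for $x\le s$. The other claims can be read off the formulas. □

From now on $\partial_x$ denotes the right derivative. For $0<x<1$, $s>0$ and $D\ge0$ let

$$
L(x,s,D):=S(x,s)+(x+D)\,\partial_xS(x,s)+\Big(c-\frac1s\Big)\mathbf 1[\omega s>1].
$$

All three terms are non-negative. In Section 3, $L$ will be the expected stretch at depth $x$ against a competitor that has score $s$ and moves the distance $D$.

**Lemma 2.2.** *For all $z>0$ we have $P_z\,L(x,\cdot,z)\le c$.*

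**Proof.** Each term in the bracket of (2.4) has absolute value at most $C$, so $|\partial_xT|\le2/x$. Hence (2.2) may be differentiated under the integral.

**Case I:** $z\ge s_1$. For $s>z$ we have $S=T$ and $\partial_xS=\partial_xT$. Thus

$$
P_zL=\partial_x\big[(x+z)G(x,z)\big]+P_z\big[(c-1/s)\mathbf 1[\omega s>1]\big].
$$

If $\omega z\ge1$, the two terms are $r/(dz)$ and $c-r/(dz)$.

Let $\omega z<1$. By (2.1),

$$
\partial_x(x\omega^d)=\omega^d+r\omega^r/x=\omega^r(C-r\omega).
$$

So the first term is $c-(\omega z)^r(C-r\omega)/d$. The second is

$$
c(\omega z)^r-\frac rd\,\omega^dz^r=(\omega z)^r(C-r\omega)/d.
$$

In both situations $P_zL=c$.

**Case II:** $z<s_1$. For $s<s_1$ we have $L=1\le c$. Conditioned on $s>s_1$, the Pareto distribution with parameter $z$ is the one with parameter $s_1$. Since $L(x,s,z)\le L(x,s,s_1)$, Case I bounds this conditional average by $c$. □

### 2.2 Scores and exits

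Choose independently $\theta$ uniform on $(r/C,\,2-r/C)$ and $V$ uniform on $(0,c)$. Put

$$
U:=\min\{V,\ \omega(x(\theta))\}.
$$

The density of $\theta$ is $c/2$. For $0<b<1$ we therefore get

$$
\Pr(\theta\in dt,\ U>b)=\tfrac12(c-b)\,\mathbf 1[\omega(x(t))>b]\,dt. \tag{2.5}
$$

The condition $\omega(x)>b$ means $x>r/(C-db)$. So (2.5) has total mass $(c-b)\big(1-\frac r{C-db}\big)=1-b$, and $U$ is uniform on $(0,1)$.

With every $t\in(0,2)$ we associate three quantities.

- Its *score* $\sigma(t)$ is the unique $s$ with $S(x(t),s)=U$.
- Its *exit* is $0$ if $t<\theta$, and $2$ otherwise.
- Its *displacement* $D(t)$ is the distance from $t$ to its exit.

**Lemma 2.3.** *Let $t$ have depth $x$.*

a) *$\sigma(t)>s$ holds if and only if $U<S(x,s)$. Moreover $\sigma(t)\le\sigma(\theta)=1/U$.*

b) *$\mathbb E[D(t)\mid U]\le1$. If $\omega(x)\sigma(t)<1$, then $D(t)=x$.*

**Proof.** ad a) The equivalence follows from Lemma 2.1 a), and $S\le1/s$ gives $\sigma(t)\le1/U$. If $\omega(x)\ge U$, then $S(x,1/U)=U$, so $\sigma(t)=1/U$. By the definition of $U$, this applies to $t=\theta$.

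ad b) Replacing $\theta$ by $2-\theta$ does not change $U$. Given $U$, the nearer endpoint is therefore the exit with probability at least $1/2$, which proves the first claim. If $\omega(x)\sigma(t)<1$, the proof of a) shows that $\omega(x)<U\le\omega(x(\theta))$. Then $\theta$ is deeper than $t$, and the exit of $t$ is its nearer endpoint. □

### 2.3 The worst competitor

We call a pair $(\sigma,D)$ of non-negative random variables *admissible of order $k$* if the following hold.

1. The function $H(s):=s^k\Pr(\sigma>s)$ is non-decreasing.
2. $\sigma$ has a density $K(s)/s^{k+1}$, where $K$ is non-decreasing, right-continuous and zero near $0$.
3. For almost all $s$, the function $\Delta(s):=\mathbb E[D\mid\sigma=s]$ satisfies

$$
(s-\Delta(s))\,K(s)\ge\int_0^sK(z)\,dz .
$$

By partial integration, the third condition is equivalent to

$$
\Delta(s)K(s)\le\int_{(0,s]}z\,dK(z). \tag{2.6}
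$$

Admissibility is preserved when $\sigma$ and $D$ are multiplied by the same positive number.

**Lemma 2.4.**

a) *For each $t\in(0,2)$ the pair $(\sigma(t),D(t))$ is admissible of order $1$.*

b) *Take independent admissible pairs of orders $k_1$ and $k_2$, and select the one with the smaller score. The selected pair is admissible of order $k_1+k_2$.*

**Proof.** ad a) Here $H(s)=sS(x,s)$ is concave and non-decreasing. So $K=H-sH'$ is non-decreasing, and it vanishes for $s<x$.

If $\omega s<1$, then $\Delta(s)=x$ by Lemma 2.3. Inequality (2.6) holds because $dK$ is supported on $[x,\infty)$.

If $\omega s>1$, then $K(s)=1$, and $dK$ is a probability measure on $[x,1/\omega]$. By Fubini's theorem,

$$
\int z^{-1}\,dK(z)=\int_0^\infty K(s)s^{-2}\,ds=1.
$$

Jensen's inequality gives $\int z\,dK(z)\ge1$. Since $\sigma(t)$ is a function of $U$, Lemma 2.3 gives $\Delta(s)\le1$. This proves (2.6).

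ad b) The selected pair has $H=H_1H_2$ and $K=K_1H_2+K_2H_1$, which are non-decreasing. Furthermore

$$
(s-\Delta)K=(s-\Delta_1)K_1H_2+(s-\Delta_2)K_2H_1\ \ge\ H_2(s)\int_0^sK_1+H_1(s)\int_0^sK_2\ \ge\ \int_0^sK .
$$

□

The next theorem is the estimate on which the rest of the paper depends.

**Theorem 2.5.** *If $(\sigma,D)$ is admissible of order $r$, then $\mathbb E\,L(x,\sigma,D)\le c$ for all $x\in(0,1)$.*

**Proof.** Let $\nu$ be the measure $dK(z)/(rz^r)$. For measurable $g\ge0$, Fubini's theorem and (2.6) give

$$
\mathbb E\,g(\sigma)=\int P_zg\ \nu(dz),\qquad \mathbb E\,[D\,g(\sigma)]\le\int z\,P_zg\ \nu(dz).
$$

The choice $g=1$ shows that $\nu$ is a probability measure. Now $L(x,s,D)$ has the form $g_1(s)+Dg_2(s)$ with $g_1,g_2\ge0$. Hence, by Lemma 2.2,

$$
\mathbb E\,L(x,\sigma,D)\le\int P_zL(x,\cdot,z)\,\nu(dz)\le c .
$$

□

## 3 The Price of the Boxes

We write $X^i$ for the $i$-th coordinate of a point $X$. The construction of Section 2.2 is carried to an interval of length $2h$ by translation and scaling. Scores and displacements are both multiplied by $h$.

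*Algorithm for the random retraction $\rho:\mathbb{R}^d\to F$*

1. Draw independent copies $(\theta_i,V_i)$ of $(\theta,V)$ for $i=1,\dots,d$. They are used for all points and all boxes.
2. If $X\in F$, put $\rho(X):=X$.
3. If $X$ lies in the box $I_1\times\dots\times I_d$, compute the score of each $X^i$ in $I_i$ from $(\theta_i,V_i)$. Obtain $\rho(X)$ by replacing the coordinate of smallest score by its exit.

For a given point, ties have probability zero. We break them by the index.

**Theorem 3.1.** *Let the boxes be pairwise disjoint. Then for all $X,Y\in\mathbb{R}^d$*

$$
\mathbb E\,\|\rho(X)-\rho(Y)\|\le\Big(2-\frac1d\Big)\|X-Y\| .
$$

**Proof.** Join $X$ and $Y$ by an axis-parallel path of length $\|X-Y\|$. Cut it into finitely many segments, each lying either in $F$ or on a closed axis-parallel chord through a box. By the triangle inequality it suffices to treat one segment. Segments in $F$ are fixed by $\rho$.

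After scaling and renumbering, the chord consists of the points $(t,X^2,\dots,X^d)$ with $0\le t\le2$, where $I_1=(0,2)$ and $X^i\in I_i$ for $i\ge2$. Let $(\sigma^*,D^*)$ be the score and displacement of the coordinate with the smallest score among $2,\dots,d$. This pair is constant along the chord and independent of $(\theta_1,V_1)$. By Lemma 2.4 it is admissible of order $r$.

Condition on the random choices for the coordinates $2,\dots,d$, and write $s=\sigma^*$ and $D=D^*$. We follow the image of the chord as $t$ runs from $0$ to $2$, dropping the index $1$. We may resolve ties in favour of the first coordinate, since they almost surely do not occur at the endpoints of our segment.

**Case I:** $U>1/s$. By Lemma 2.3, $\sigma(t)<s$ for all $t$, so the first coordinate always moves. The image is constant except for one jump of length $2$ at $t=\theta$.

**Case II:** $U<1/s$. Let $\alpha:=\inf\{x:S(x,s)>U\}$. By Lemma 2.1 b), $0<\alpha<1$. The competitor moves exactly for $\alpha<t<2-\alpha$. This interval contains $\theta$, because $\sigma(\theta)=1/U>s$. Hence the image rests at the left end of the chord until $t=\alpha$, where it jumps by $\alpha+D$. It then moves at unit speed until $t=2-\alpha$, where it jumps by $\alpha+D$ to the right end of the chord.

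We now add up the expected length of the image per unit of $t$, at depth $x$.

- The event that Case II holds with $\alpha<x$ is the event $U<S(x,s)$. So motion at unit speed contributes $S(x,s)$.
- For the same reason the jumps of Case II occur with density $\partial_xS(x,s)$. Their length is $x+D$.
- By (2.5) with $b=1/s$, the jump of Case I contributes $(c-1/s)\mathbf 1[\omega s>1]$. For $s\le1$ this case does not occur and the term is zero.

The sum is $L(x,s,D)$. Removing the conditioning, the images of the chord points $t_1<t_2$ have expected distance at most

$$
\int_{t_1}^{t_2}\mathbb E\,L(x(t),\sigma^*,D^*)\,dt .
$$

By Theorem 2.5 this is at most $c\,(t_2-t_1)$. □

**Theorem 3.2.** *Let the boxes be pairwise disjoint and let all existing facilities lie in $F$. Then, for every $N$ and all non-negative weights,*

$$
f^*_{\mathcal R}\le\Big(2-\frac1d\Big)f^* .
$$

*For every $d\ge2$ equality holds in an instance with one cube and $f^*>0$.*

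**Proof.** The map $\rho$ fixes the existing facilities. Applying Theorem 3.1 to each term of $f$ gives

$$
\mathbb E\,f(\rho(X_1),\dots,\rho(X_N))\le c\,f(X_1,\dots,X_N)
$$

for every placement. Take an optimal unrestricted one.

For equality, forbid $(-1,1)^d$, let $N=1$, and put existing facilities of weight $1$ at the $2d$ facet centres $\pm e_i$. Then

$$
f(X)=\sum_i\big(|X^i-1|+|X^i+1|\big)+(2d-2)\|X\|\ \ge\ 2d+(2d-2)\|X\|.
$$

So $f^*=f(0)=2d$. Feasible points have $\|X\|\ge1$, so $f^*_{\mathcal R}=f(e_1)=4d-2$. □

**Remark.** If $\varphi$ is a 1-Lipschitz map from $F$ to a normed space, then $X\mapsto\mathbb E\,\varphi(\rho(X))$ is a $(2-1/d)$-Lipschitz extension to $\mathbb{R}^d$.

Two examples show that the passage from one facility to many is not automatic.

**Example 3.1.** *Moving each facility to a nearest feasible point gives no bounded factor.* Forbid $(0,1)^2$. Join $Ex_1=(0,0)$ to $Ex_2=(1,1)$ by a chain of $N$ new facilities with unit weights. Every monotone chain is optimal without the restriction and costs $2$. Choose one that zigzags across the diagonal inside $[\frac14,\frac12)^2$. Its points are sent alternately to the left and the bottom side, at a cost of at least $(N-1)/2$.

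**Example 3.2.** *Theorem 3.2 is false for overlapping boxes, already for $N=d=2$.* Let

$$
Ex_1=(-2,0),\quad Ex_2=(0,2),\quad Ex_3=(1,-2),\quad Ex_4=(3,0).
$$

The non-zero weights are $w_{11}=w_{21}=w_{32}=w_{42}=5$ and $v_{12}=6$. The placement $X_1=(0,0)$, $X_2=(1,0)$ costs $46$.

Now forbid all of $(-20,20)^2$ except the four existing facilities. This set is a finite union of boxes. Towards its two existing facilities, a new facility pays $20$ if it is placed at one of them, and at least $50$ at any other feasible point. If both pay $20$, their interaction costs $30$. Hence $f^*_{\mathcal R}=70>\frac32\cdot46$. That four-point metrics can have extension constants above $3/2$ is known from [Basso, 2022].

## 4 Approximating (RNM)

Existing facilities may now lie inside boxes. Then $f^*$ can be zero while $f^*_{\mathcal R}$ is positive, so we need a stronger lower bound.

Let $\Gamma_i$ be the set of $i$-th coordinates of the existing facilities and of the corners of the boxes. The variables of our relaxation are probability distributions $y_{ni}$ on $\Gamma_i$, one for each new facility $n$ and each coordinate $i$. Let $\Phi_{ni}$ be the distribution function of $y_{ni}$, and put

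$$
\ell_{mn}:=\sum_i\sum_{g\in\Gamma_i}y_{ni}(g)\,|g-Ex_m^i|,\qquad
\ell'_{nk}:=\sum_i\int_{\mathbb R}|\Phi_{ni}(t)-\Phi_{ki}(t)|\,dt .
$$

The program (LP) minimizes $\sum w_{mn}\ell_{mn}+\sum v_{nk}\ell'_{nk}$ subject to

$$
\sum_{i=1}^d y_{ni}(\Gamma_i\setminus I_i)\ge1\quad\text{for all }n\text{ and all }I_1\times\dots\times I_d\in\mathcal R. \tag{4.1}
$$

The integrals are finite sums of absolute values, so (LP) is a linear program of polynomial size.

**Lemma 4.1.** *For every $New\in F^N$ there is a feasible solution of (LP) with $\ell_{mn}\le\|Ex_m-X_n\|$ and $\ell'_{nk}\le\|X_n-X_k\|$ for all indices.*

**Proof.** First project each coordinate onto $[\min\Gamma_i,\max\Gamma_i]$. This increases no distance. Then draw one $\lambda$ uniformly from $(0,1)$. Round a coordinate lying between consecutive values $g<g'$ of $\Gamma_i$ down to $g$ if it is below $g+\lambda(g'-g)$, and up to $g'$ otherwise. This rounding is monotone and unbiased, so it preserves distances in expectation.

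In both steps, a coordinate outside an open interval with endpoints in $\Gamma_i$ stays outside. Hence the distributions $y_{ni}$ of the rounded coordinates satisfy (4.1). Finally, $\int|\Phi_{ni}-\Phi_{ki}|$ is at most the expected distance of the two rounded coordinates. □

The next lemma shows that (4.1) pays for the existing facilities inside boxes, with no loss in the factor.

**Lemma 4.2.** *Let $Z$ be a random point with finite range and independent coordinates, independent of $\rho$. Suppose that $\sum_i\Pr(Z^i\notin I_i)\ge1$ for every box $I_1\times\dots\times I_d\in\mathcal R$. Then for every $A\in\mathbb{R}^d$*

$$
\mathbb E\,\|\rho(Z)-A\|\le c\ \mathbb E\,\|Z-A\| .
$$

**Proof.** For $A\in F$ this follows from Theorem 3.1. So let $A$ lie in the box $R=I_1\times\dots\times I_d$. Let $\delta_i$ be the distance from $A^i$ to the nearer endpoint of $I_i$, and put

$$
p_i:=\Pr(Z^i\notin I_i),\qquad \eta:=\mathbb E\,\|\rho(A)-A\|.
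$$

For a fixed $X\in R$, Theorem 3.1 gives

$$
\mathbb E\,\|\rho(X)-A\|\le c\|X-A\|+\eta. \tag{4.2}
$$

For a fixed $X\notin R$ we choose a point $B\in F$ as follows. If $X\in F$, let $B=X$. Otherwise $X$ lies in another box $\prod I'_i$, and $I'_j\cap I_j=\emptyset$ for some $j$. Obtain $B$ by moving $X^j$ towards $A^j$ up to the endpoint of $I'_j$. In both cases $\|X-A\|=\|X-B\|+\|B-A\|$, and $X^i\notin I_i$ implies $B^i\notin I_i$. Therefore

$$
\mathbb E\,\|\rho(X)-A\|\le c\|X-B\|+\|B-A\|\le c\|X-A\|-(c-1)\sum_{i:\,X^i\notin I_i}\delta_i. \tag{4.3}
$$

Averaging (4.2) and (4.3) over $Z$, we see that it suffices to prove

$$
\eta\prod_i(1-p_i)\le(c-1)\sum_ip_i\delta_i. \tag{4.4}
$$

Decreasing the $p_i$ only makes (4.4) harder, so assume $\sum p_i=1$.

Let $B_i$ arise from $A$ by moving $A^i$ to a nearest endpoint of $I_i$, and let $\pi_i:=\Pr(\rho(A)=B_i)$. Then $\sum\pi_i\le1$. The $2d$ possible values of $\rho(A)$ lie on different half-axes through $A$. Thus $\|\rho(A)-B_i\|=\|\rho(A)-A\|+\delta_i$ unless $\rho(A)=B_i$. Theorem 3.1 for the points $A$ and $B_i$ now gives

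$$
\eta+\delta_i-2\pi_i\delta_i\le c\,\delta_i.
$$

With $\kappa:=2/(c-1)=2d/(d-1)$ this reads $(c-1)\delta_i\ge\eta/(1+\kappa\pi_i)$. Put $p:=\max_ip_i$. By Jensen's inequality,

$$
(c-1)\sum_ip_i\delta_i\ \ge\ \frac{\eta}{1+\kappa\sum_ip_i\pi_i}\ \ge\ \frac{\eta}{1+\kappa p}.
$$

It remains to check that $(1+\kappa p)\prod_i(1-p_i)\le1$.

For $d=2$ the left side is $p(1-p)+4p^2(1-p)\le\frac14+\frac{16}{27}<1$.

For $d\ge3$ put $q:=1-p$. Then $1+\kappa p\le4-3q$ and $\prod_i(1-p_i)\le qe^{-q}\le q/(1+q)$. Finally $(4-3q)q\le1+q$, because $3q^2-3q+1>0$. □

Step 2 of the following algorithm is the threshold rounding known for line metrics [Chekuri et al., 2004].

*Algorithm for (RNM)*

1. Compute an optimal solution of (LP).
2. Draw $\tau_1,\dots,\tau_d$ independently and uniformly from $(0,1)$. Define points $Z_n$ by $Z_n^i:=\min\{g\in\Gamma_i:\Phi_{ni}(g)\ge\tau_i\}$.
3. Draw $\rho$ independently of the $\tau_i$.
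4. **Output:** $(\rho(Z_1),\dots,\rho(Z_N))$.

**Theorem 4.3.** *Let the boxes be pairwise disjoint and the existing facilities arbitrary. The algorithm returns a feasible placement of expected cost at most $(2-1/d)f^*_{\mathcal R}$ in expected polynomial time. For fixed $d$, a feasible placement of cost at most $(2-1/d)f^*_{\mathcal R}$ can be found in deterministic polynomial time.*

**Proof.** Step 2 gives $\mathbb E\|Z_n-Ex_m\|=\ell_{mn}$ and $\mathbb E\|Z_n-Z_k\|=\ell'_{nk}$. By (4.1), Lemma 4.2 applies to each $Z_n$. Together with Theorem 3.1 we obtain

$$
\mathbb E\,\|\rho(Z_n)-Ex_m\|\le c\,\ell_{mn},\qquad \mathbb E\,\|\rho(Z_n)-\rho(Z_k)\|\le c\,\ell'_{nk}. \tag{4.5}
$$

The bound on the cost follows from Lemma 4.1.

The random real numbers need not be stored. For rational $s$, the test whether a score exceeds $s$ compares $U_i$ with a rational value of $S$. This reduces to comparing $\theta_i$ and $V_i$ with rational numbers, which is done by drawing random bits as needed. Step 2 and the exits are handled in the same way.

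To find the smallest score of a point $Z_n$, double $s$ until some score is at most $s$, then bisect until exactly one is. Let $\delta$ be the least gap in any $\Gamma_i$, and let $2h$ be the longest side of a box. By Lemma 2.1 a), every score has density at most $1/\delta$ and exceeds $s$ with probability at most $h/s$. So the number of tests is polynomial in the input length, up to an exponentially decaying tail.

Now fix $d$. The output is a function of the $3d$ real parameters $\tau_i,\theta_i,V_i$, and the grid $\prod_i\Gamma_i$ has polynomially many points. For each grid point, the conditions that it equals $Z_n$, that a given coordinate has the smallest score, and that a given exit is used are first-order formulas over the reals. Apart from their coefficients, these formulas have size bounded in terms of $d$. After quantifier elimination, the output is determined by the signs of polynomially many polynomials of bounded degree in $3d$ variables. A cylindrical algebraic decomposition lists all occurring sign patterns in polynomial time when the number of variables is fixed [Collins, 1975]. We return the best of the resulting placements. Its cost is at most the expected cost. □

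An exact polynomial algorithm cannot be expected even for one box. The following proof uses the standard uncrossing of isolating cuts.

**Proposition 4.4.** *Multiway cut with at most $2d$ terminals reduces to (RNM) with one cube, preserving approximation ratios. In particular, planar (RNM) with one square is APX-hard.*

**Proof.** Add isolated terminals until there are $2d$, and delete the edges between terminals. Forbid $(-1,1)^d$ and put the terminals at the points $\pm e_i$. The other vertices become new facilities, and the edge weights become the weights of $f$. A multiway cut of weight $W$ gives a feasible placement of cost $2W$.

Conversely, take a feasible placement. For $\lambda\in(0,1)$ consider the $2d$ vertex sets $\{X^i>\lambda\}$ and $\{X^i<-\lambda\}$. They cover all vertices, and each contains exactly one terminal. Averaged over $\lambda$, the sum of their cut weights is at most $f(New)$. Choose $\lambda$ minimizing this sum.

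The cut function $\gamma$ satisfies $\gamma(A\setminus B)+\gamma(B\setminus A)\le\gamma(A)+\gamma(B)$. So if two sets overlap, the overlap can be removed from one of them without increasing the sum. We end with a partition, that is, a multiway cut of weight at most $f(New)/2$. Multiway cut is APX-hard for three terminals [Dahlhaus et al., 1994]. □

**Remark.** For $k=2d$ terminals, $2-1/d$ is the ratio $2-2/k$ of the isolation heuristic of [Dahlhaus et al., 1994]. Theorem 4.3 keeps this ratio for any number of disjoint boxes and arbitrary existing facilities.

## 5 Approximating Several Criteria

Let $f^1,\dots,f^Q$ be objective functions of the form $f$, with the same existing facilities and different non-negative weights. Our rounding does not look at the weights, so it serves all criteria at once.

**Corollary 5.1.** *Let the boxes be pairwise disjoint. Let $\beta_1,\dots,\beta_Q>0$ be given such that some feasible placement satisfies $f^q\le\beta_q$ for all $q$.*

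a) *In expected polynomial time one can draw a feasible placement with $\mathbb E f^q\le(2-1/d)\beta_q$ for all $q$.*

b) *For fixed $d$ one can find in polynomial time a feasible placement with $\sum_qf^q/\beta_q\le(2-1/d)Q$.*

**Proof.** For a), add to (LP) the constraints $\sum w^q_{mn}\ell_{mn}+\sum v^q_{nk}\ell'_{nk}\le\beta_q$. By Lemma 4.1 the program remains feasible. Round any solution and use (4.5). Part b) is the usual weighted-sum argument: apply Theorem 4.3 to $\sum_qf^q/\beta_q$. □

For two criteria in the plane, any attainable pair of targets is thus met within the factor $3/2$ in one criterion and within the factor $3$ in the other.

## 6 Conclusions

For the $l_1$-norm, disjoint forbidden boxes and existing facilities outside them, the worst-case price of the restriction is exactly $2-1/d$. It is the same for one new facility as for arbitrarily many interacting ones. The same factor is an approximation guarantee for (RNM) with existing facilities anywhere. In the plane, a rotation by $45^\circ$ transfers both statements to the $l_\infty$-norm and rectangles with diagonal sides.

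The factor is optimal as a comparison with the unrestricted problem. We do not claim that it is the best ratio achievable in polynomial time. By Proposition 4.4, that ratio is no smaller than the one for multiway cut with $2d$ terminals. The exact price of general convex regions, and the price under other norms, also remain open.

## References

[Archer et al., 2004] Archer, A., Fakcharoenphol, J., Harrelson, C., Krauthgamer, R., Talwar, K., and Tardos, É. (2004). Approximate classification via earthmover metrics. In *Proceedings of SODA 2004*.

[Basso, 2022] Basso, G. (2022). Absolute Lipschitz extendability and linear projection constants. *Studia Mathematica*, 264.

[Batta et al., 1989] Batta, R., Ghose, A., and Palekar, U. S. (1989). Locating facilities on the Manhattan metric with arbitrarily shaped barriers and convex forbidden regions. *Transportation Science*, 23:26–36.

[Buchbinder et al., 2013] Buchbinder, N., Naor, J., and Schwartz, R. (2013). Simplex partitioning via exponential clocks and the multiway cut problem. In *Proceedings of STOC 2013*.

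[Călinescu et al., 2005] Călinescu, G., Karloff, H., and Rabani, Y. (2005). Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*, 34:358–372.

[Chekuri et al., 2004] Chekuri, C., Khanna, S., Naor, J., and Zosin, L. (2004). A linear programming formulation and approximation algorithms for the metric labeling problem. *SIAM Journal on Discrete Mathematics*, 18:608–625.

[Chen and Zhu, 2026] Chen, Q. and Zhu, W. (2026). Almost tight hardness of approximation for 0-extension. arXiv:2611.33928.

[Collins, 1975] Collins, G. E. (1975). Quantifier elimination for real closed fields by cylindrical algebraic decomposition. *Lecture Notes in Computer Science*, 33:134–183.

[Dahlhaus et al., 1994] Dahlhaus, E., Johnson, D. S., Papadimitriou, C. H., Seymour, P. D., and Yannakakis, M. (1994). The complexity of multiterminal cuts. *SIAM Journal on Computing*, 23:864–894.

[Fakcharoenphol et al., 2003] Fakcharoenphol, J., Harrelson, C., Rao, S., and Talwar, K. (2003). An improved approximation algorithm for the 0-extension problem. In *Proceedings of SODA 2003*.

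[Fekete and Meijer, 2000] Fekete, S. P. and Meijer, H. (2000). On minimum stars and maximum matchings. *Discrete & Computational Geometry*, 23:389–407.

[Giarlotta and Ursino, 2012] Giarlotta, A. and Ursino, P. (2012). An extension to $\mathbb{R}^k$ of a result by Fekete and Meijer. *Far East Journal of Mathematical Sciences*, 68:21–29.

[Hamacher and Nickel, 1992] Hamacher, H. W. and Nickel, S. (1992). Restricted planar location problems and applications. Preprint 227, Department of Mathematics, University of Kaiserslautern.

[Karzanov, 1998] Karzanov, A. V. (1998). Minimum 0-extensions of graph metrics. *European Journal of Combinatorics*, 19:71–101.

[Lee and Naor, 2005] Lee, J. R. and Naor, A. (2005). Extending Lipschitz functions via random metric partitions. *Inventiones Mathematicae*, 160:59–95.

[Maier and Hamacher, 2019] Maier, A. and Hamacher, H. W. (2019). Complexity results on planar multifacility location problems with forbidden regions. *Mathematical Methods of Operations Research*, 89.

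[Maier et al., 2018] Maier, A., Ullmert, T., and Hamacher, H. W. (2018). Multifacility location problems with tree structure and finite dominating sets. Preprint, Department of Mathematics, University of Kaiserslautern.

[Nickel, 1993] Nickel, S. (1993). Bicriterial and restricted planar 2-Median problems. Preprint 242, Department of Mathematics, University of Kaiserslautern.

[Picard and Ratliff, 1978] Picard, J.-C. and Ratliff, H. D. (1978). A cut approach to the rectilinear distance facility location problem. *Operations Research*, 26:422–433.
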